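\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Cr}{C_{\mathrm r}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\title{Gaussian Arbitrarily-Varying Channels with Correlated Fading on Both Paths:\\ Capacity Results under a Mixing Condition}
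\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hosseinigoki and Kosut gave capacity formulas for a scalar jammed Gaussian channel with i.i.d.\ fading on the legitimate path, and proposed the study of fading on the jammer's path. We allow stationary ergodic fading on both paths, several antennas, and noisy side information with any delay or look-ahead. We assume per-block power constraints, finite logarithmic moments of the gains, and a mixing condition. The last holds for i.i.d.\ states, and whenever the jammer eventually learns the states. One number $\kappa$, the largest cost of imitating a unit-power input, governs deterministic coding. With transmit power $P$ and jamming power $\Lambda$, the capacity is positive if $\kappa P>\Lambda$ and zero if $\kappa P<\Lambda$, even if the receiver does not know the jammer's gains. For a receiver that knows the entire state, we find the random-code capacity and show that deterministic codes attain it when $\kappa=\infty$. For that receiver we also find the capacity when $\Lambda<\kappa P<\infty$, provided the jammer knows the null space of its gain matrix. The nine earlier formulas are special cases. In their model, one symbol of extra look-ahead at the transmitter, or one symbol of delay at the jammer, already rules out symmetrization.
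\end{abstract}

\section{Introduction}

A jammer that knows the code of a wireless link has two ways to attack it. It can act as noise, which lowers the rate. It can also imitate a codeword, which may prevent communication altogether. Fading changes the cost of both attacks, by an amount that depends on what each party knows about the gains and when.

For the Gaussian arbitrarily-varying channel (AVC) without fading, Hughes and Narayan found the random-code capacity in the scalar and vector cases \cite{HN87,HN88}. Csisz\'ar and Narayan \cite{CN91}, following their work on discrete channels \cite{CN88}, showed that deterministic codes attain the scalar value when the transmitter has more power than the jammer. Otherwise the jammer \emph{symmetrizes} the channel by imitation, and the capacity is zero. General alphabets are treated in \cite{Cs92}. Sarwate and Gastpar \cite{SG} studied short shared keys, as well as random codes for a fixed multi-antenna channel.

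The closest earlier work is that of Hosseinigoki and Kosut \cite{HK}, who combined the Gaussian AVC with the fading model of Goldsmith and Varaiya \cite{GV}. Their gain is scalar, i.i.d.\ and continuous, has finite variance, and acts only on the legitimate path. The transmitter and the jammer each know it causally, non-causally or not at all, which gives nine capacities. Fading on the jammer's path is left there as future work. Pereg and Steinberg \cite{PS} found deterministic-code capacities for parallel Gaussian channels, for colored noise, and for a fixed gain sequence from a finite set that all parties know. Jamming under fading has also been studied as a game with mutual information as the payoff \cite{KBS,SU}, a formulation in which symmetrization does not arise.

In this paper both paths have matrix gains, and the state process is stationary and ergodic. The transmitter and the jammer have their own observations, each with its own delay or look-ahead. Under a logarithmic moment assumption and a mixing condition, we prove the following in terms of an imitation cost $\kappa\in[0,\infty]$.
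\begin{itemize}
\item The threshold for positive capacity is $\Lambda=\kappa P$, whether or not the receiver knows the jammer's gains and observations.
\item If the receiver knows the entire state, the random-code capacity is a max-min of a log-determinant. Deterministic codes attain it when $\kappa=\infty$.
\item For the same receiver and $\Lambda<\kappa P<\infty$, the capacity is this max-min with one more linear constraint, provided the jammer knows the null space of its gain matrix.
\end{itemize}
The boundary $\Lambda=\kappa P$ is settled only for a class of scalar i.i.d.\ channels, which contains those of \cite{HK}.

Several ingredients are borrowed. The imitation attack and the martingale method for selecting a codebook are those of \cite{CN88,CN91}. Reducing a random code to polynomially many codes and announcing the choice in a prefix is Ahlswede's elimination technique \cite{Ahl}. The observation that gains hidden from the jammer can prevent symmetrization is due to \cite{HK}. The benefit of a one-symbol delay, for a jammer that observes the codeword, appears in \cite{DJLS}. Our prefix uses nearly disjoint sets as in identification coding \cite{AD}; codewords indexed by sets also occur in authentication \cite{BPDK}. What we add is a dual certificate for the imitation cost, a decorrelation bound that holds for all adaptive jammers, and a decoding score that withstands all of them at once. These take the place of the typicality arguments of \cite{HK}.

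Sec.~\ref{sec:model} defines the model, Sec.~\ref{sec:main} states the results, and Sec.~\ref{sec:tools} collects lemmas whose proofs are in the Appendix. Secs.~\ref{sec:random}--\ref{sec:special} contain the converse and achievability proofs.

\emph{Notation:} Bold letters denote sequences of length $n$, except for the identity matrix $\Id$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_2$ for the operator, Frobenius and $L^2$ norms. The Moore--Penrose inverse of $H$ is $H^+$, and $[N]=\{1,\dots,N\}$. Logarithms are natural.

\section{Problem Statement}\label{sec:model}

The transmitter, jammer and receiver have $t$, $k$ and $r$ antennas. The output at time $i$ is
\begin{equation}
Y_i=G_ix_i+H_is_i+V_i ,
\end{equation}
where $x_i\in\mathbb R^t$ is the input and $s_i\in\mathbb R^k$ is the jamming signal. The noise vectors $V_i$ are i.i.d.\ $\mathcal N(0,\sigma^2\Id)$ with $\sigma>0$.

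The \emph{state} $W_i=(G_i,H_i,A_i,B_i)$ consists of the two gain matrices and of finite-dimensional observations $A_i$ and $B_i$, made by the transmitter and the jammer respectively. The process $\omega=(W_i)_{i\in\mathbb Z}$ is stationary, ergodic and independent of the noise. Its law is known to all. Let $T$ be the time shift. For a function $f$ of $\omega$ we write $f_i=f\circ T^i$, and we put $G=G_0$ and $H=H_0$. Codewords and jamming signals need not be shifts of a single function. Throughout,
\begin{equation}\label{eq:moment}
\E\log(1+\|G\|)<\infty,\qquad \E\log(1+\|H\|)<\infty .
\end{equation}

Fix \emph{look-aheads} $a,b\in\mathbb Z\cup\{\pm\infty\}$. At time $i$ the transmitter and the jammer know, respectively,
\[
\cA_i=\sigma(A_j:j\le i+a),\qquad \cB_i=\sigma(B_j:j\le i+b).
\]
The values $-\infty$, $0$ and $\infty$ mean no knowledge, causal knowledge and non-causal knowledge. A finite negative value is a delay. A \emph{fully informed} receiver knows $\omega$. A \emph{partially informed} receiver knows only $(G_i,A_i)_{i\in\mathbb Z}$.

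Fix $P,\Lambda>0$. An $(N,n)$ code consists of $\cA_i$-measurable inputs $x_i(m)$, for $i\in[n]$ and $m\in[N]$, and a decoder that uses the outputs and the receiver's knowledge. A jammer is a sequence of $\cB_i$-measurable vectors $s_i$. It may depend on the code but not on the message. We require, with probability one,
\begin{equation}\label{eq:power}
\sum_{i=1}^n|x_i(m)|^2\le nP\quad(m\in[N]),\qquad \sum_{i=1}^n|s_i|^2\le n\Lambda .
\end{equation}
The message $M$ is uniform and independent of the states and the noise. The error probability of a code is the supremum over jammers of $\Prob\{\hat M\ne M\}$. Private randomization by the jammer does not increase it. A rate $R$ is achievable if there are codes with $N\ge e^{nR}$ whose error probability tends to zero. The capacity $C=C(P,\Lambda)$ is the supremum of achievable rates. The random-code capacity $\Cr(P,\Lambda)$ is defined likewise, except that the code depends measurably on an independent key hidden from the jammer.

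In \cite{HK} the power constraint of a party that knows the gains is written as an expectation. For the jammer this cannot be taken literally. It could then use power $\Lambda/p$ on an event of small probability $p$ determined by $G_1$, and keep the error probability away from zero at any positive rate; this effect goes back to \cite{HN87}. We therefore read the formulas of \cite{HK} under \eqref{eq:power}.

Finally, let $\cB_\infty$ be the $\sigma$-field generated by all the $\cB_i$. Our mixing condition is that, for all square-integrable functions $f,g$ of $\omega$,
\begin{equation}\label{eq:mix}
\lim_{w\to\infty}\frac1w\sum_{j=0}^{w-1}\E\big|\cov(f,g_j\mid\cB_\infty)\big|=0 .
\end{equation}
This is weak mixing relative to $\cB_\infty$ \cite{Fur}. It restricts only the part of the state that the jammer never learns. Lemma~\ref{lem:mix} verifies it for the usual fading models.

\section{Main Results}\label{sec:main}

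For an $\cA_0$-measurable input $x$ with $\E|x|^2<\infty$, define the \emph{imitation cost}
\begin{equation}
\lambda(x)=\inf\big\{\E|s|^2:\ s\text{ is $\cB_0$-measurable},\ Hs=Gx\text{ a.s.}\big\},
\end{equation}
with $\inf\emptyset=\infty$, and let
\begin{equation}
\kappa=\sup\{\lambda(x):\E|x|^2\le1\}.
\end{equation}
Let $\cQ(P)$ be the set of $\cA_0$-measurable $t\times t$ matrices $Q\succeq0$ with $\E\tr Q\le P$. Let $\cP(\Lambda)$ be the set of $\cB_0$-measurable $k\times k$ matrices $\Psi\succeq0$ with $\E\tr\Psi\le\Lambda$. Put
\begin{gather}
\Phi(Q,\Psi)=\frac12\log\frac{\det(\sigma^2\Id+H\Psi H^\top+GQG^\top)}{\det(\sigma^2\Id+H\Psi H^\top)},\\
\sR(Q)=\inf_{\Psi\in\cP(\Lambda)}\E\Phi(Q,\Psi),\qquad
C^*=C^*(P,\Lambda)=\sup_{Q\in\cQ(P)}\sR(Q).
\end{gather}

\begin{theorem}\label{thm}
Assume \eqref{eq:moment} and \eqref{eq:mix}.
\begin{itemize}
\item[(a)] For either receiver, $C=0$ if $\kappa P<\Lambda$, and $C>0$ if $\kappa P>\Lambda$. In the second case,
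\begin{equation}\label{eq:penalty}
C(P,\Lambda)\ge \Cr(P',\Lambda')>0\quad\text{whenever }0<P'<P-\Lambda/\kappa\text{ and }\Lambda'>\Lambda .
\end{equation}
\item[(b)] For the fully informed receiver, $\Cr=C^*$. If $\kappa=\infty$, then also $C=C^*$.
\item[(c)] For the fully informed receiver, suppose that $\Lambda<\kappa P<\infty$ and that
\begin{equation}\label{eq:ker}
H^+H\text{ is $\cB_0$-measurable}.
\end{equation}
Then
\begin{equation}\label{eq:constrained}
C=\sup\Big\{\sR(Q):\ Q\in\cQ(P),\ \E\|H^+GQ^{1/2}\|_F^2\ge\Lambda\Big\}.
\end{equation}
\end{itemize}
\end{theorem}

Condition \eqref{eq:ker} says that the jammer knows the null space of $H$. It is automatic if $H$ has full column rank almost surely, or if the jammer knows the current value of $H$.

Condition \eqref{eq:mix} cannot simply be dropped. Take $H=1$ and $G_i=(-1)^iG_0$ with $G_0$ a uniform sign, and give neither party any observation. The states are ergodic and $\kappa=\infty$. Yet a jammer with $\Lambda\ge P$ can guess $G_0$ and imitate a codeword exactly with probability $1/2$, so $C=0$.

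The first corollary evaluates the theorem in the setting of \cite{HK}, extended to fading on both paths and to all look-aheads.

\begin{corollary}\label{cor:scalar}
Let $r=t=k=1$ and let the receiver be fully informed. Let $A_i=B_i=(G_i,H_i)$ be i.i.d.\ and satisfy \eqref{eq:moment}, with $GH\ne0$ a.s.\ and $G/H$ not a.s.\ constant. Then
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
\infty,& b<\max(a,0),\\
\E[G^2/H^2],& a<0\le b,\\
\esssup G^2/H^2,& 0\le a\le b .
\end{cases}
\end{equation}
Let $\varphi,\psi$ range over nonnegative functions of $(G,H)$ with $\E\varphi\le P$ and $\E\psi\le\Lambda$, where $\varphi$ is constant if $a<0$ and $\psi$ is constant if $b<0$. Then
\begin{equation}\label{eq:scalar}
C=\begin{cases}
\displaystyle\sup_\varphi\ \inf_\psi\ \E\,\frac12\log\Big(1+\frac{G^2\varphi}{H^2\psi+\sigma^2}\Big),&\kappa=\infty,\\[2ex]
\displaystyle\sup_{\varphi:\,\E[\varphi G^2/H^2]\ge\Lambda}\ \inf_\psi\ \E\,\frac12\log\Big(1+\frac{G^2\varphi}{H^2\psi+\sigma^2}\Big),&\Lambda<\kappa P<\infty,\\[2ex]
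0,&\kappa P<\Lambda .
\end{cases}
\end{equation}
If $a=-\infty$ or $a\ge0$, then $C=0$ also when $\kappa P=\Lambda$. These capacities are unchanged if all parties are denied the states outside the block.
\end{corollary}

Taking $H=1$ and $a,b\in\{-\infty,0,\infty\}$ gives the nine capacities of \cite[Theorem~1]{HK}. Their value $C_{\mathrm{N,C}}$ was obtained with knowledge of the whole block and a gain of infinite entropy. Here it is attained whenever $a>b\ge0$, for instance with $a=1$ and $b=0$, and the gain may take only two values. When $G$ is unbounded, the constraint $\E G^2\varphi\ge\Lambda$ in their $C_{\mathrm{N,N}}$ can be met with arbitrarily little power, so it does not affect the supremum.

The second corollary gives three cases outside the model of \cite{HK}.

\begin{corollary}\label{cor:examples}
Let the receiver be fully informed.
\begin{itemize}
\item[(i)] \emph{Rayleigh fading on both paths.} If $G_0,H_0$ are independent scalar Rayleigh variables and \eqref{eq:mix} holds, then $C=C^*>0$ for every $\Lambda$, whatever the observations and look-aheads.
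\item[(ii)] \emph{A delayed jammer.} Let $H=1$, and let $(G_i)$ be a nonzero centered scalar stationary Gaussian process with spectral density $S$. Let $A_i$ be constant, $B_i=G_i$ and $-\infty<b<0$. If $\int_{-\pi}^{\pi}\log S>-\infty$, then $C=C^*>0$ for every $\Lambda$. Otherwise $C=C^*$ for $\Lambda<P\,\E G^2$, and $C=0$ for $\Lambda>P\,\E G^2$.
\item[(iii)] \emph{Several antennas.} Let all entries of all $G_i,H_i$ be independent $\mathcal N(0,1)$ variables. Let $A_i$ be constant, $B_i=(G_i,H_i)$ and $b\ge0$. If $k\le r+1$, then $C=C^*>0$ for every $\Lambda$. If $k\ge r+2$, then $C=C^*$ for $\Lambda<Pr/(k-r-1)$, and $C=0$ for $\Lambda>Pr/(k-r-1)$.
\end{itemize}
\end{corollary}

The proofs are arranged as follows.
\begin{enumerate}
\item Sec.~\ref{sec:random}: the equality $\Cr=C^*$.
\item Sec.~\ref{sec:threshold}: part (a) and the rest of part (b).
\item Sec.~\ref{sec:finite}: part (c).
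\item Sec.~\ref{sec:special}: the two corollaries.
\end{enumerate}

\section{Auxiliary Results and Tools}\label{sec:tools}

We write $o_P(1)$ for a quantity that tends to zero in probability uniformly over jammers. To \emph{stop} a signal is to replace it by zero from the first time at which it would violate \eqref{eq:power}. Stopping respects the information constraints, because the $\sigma$-fields increase with time. If it occurs with vanishing probability, we may analyze the unstopped signal instead. We also use the fact that an ergodic process remains ergodic when an independent i.i.d.\ process is adjoined.

\begin{lemma}\label{lem:mix}
Condition \eqref{eq:mix} holds in each of the following cases: (i) $\omega$ is $\cB_\infty$-measurable; (ii) the states are i.i.d.; (iii) $b=-\infty$ and $\omega$ is weakly mixing; (iv) $\omega$ is jointly Gaussian and has a spectral density.
\end{lemma}

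From here on \eqref{eq:moment} and \eqref{eq:mix} are in force.

\begin{lemma}\label{lem:phi}
The function $\Phi$ is concave and nondecreasing in $Q$, and convex in $\Psi$. For $Q\in\cQ(P)$ we have $0\le\Phi(Q,\Psi)\le\Phi(Q,0)$, and $\Phi(Q,0)$ is integrable. Moreover,
\begin{gather}
|\Phi(Q,\Psi)-\Phi(Q',\Psi)|\le\frac r2\log\big(1+\sigma^{-2}\|G\|^2\|Q-Q'\|\big),\label{eq:cont}\\
C^*(cP,\Lambda/c)\ge c^2C^*(P,\Lambda)\qquad(0<c\le1).\label{eq:scale}
\end{gather}
\end{lemma}

The next lemma says that an adaptive jammer cannot correlate its signal with what it does not currently know.

\begin{lemma}\label{lem:decor}
Let $f$ be a bounded function of $\omega$ with values in a Euclidean space, and let $D=f-\E[f|\cB_0]$. There are numbers $\eta_w\to0$ such that, for every interval $\mathcal J$ of $w$ integers and all square-integrable $\cB_i$-measurable $z_i$,
\[
\E\Big|\frac1w\sum_{i\in\mathcal J}\langle D_i,z_i\rangle\Big|\le\eta_w\Big(\frac1w\sum_{i\in\mathcal J}\E|z_i|^2\Big)^{1/2}.
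\]
\end{lemma}

An input that is too expensive to imitate has a bounded linear certificate.

\begin{lemma}\label{lem:dual}
If $\lambda(x)>\Lambda_1>0$, there is an $\mathbb R^r$-valued function $F$ of $\omega$ such that $|F|$, $|H^\top F|$ and $|\langle F,Gx\rangle|$ are at most $1$, and
\[
\E\langle F,Gx\rangle>\sqrt{\Lambda_1}\,\big\|\E[H^\top F|\cB_0]\big\|_2 .
\]
\end{lemma}

\begin{lemma}\label{lem:grid}
There are finite sets $\cS_n\subset\{\bs:\sum_i|s_i|^2\le n\Lambda\}$ with $\log|\cS_n|=O(n^2)$ such that restricting the jammer to values in $\cS_n$ changes the error probability by $o(1)$, uniformly over codes.
\end{lemma}

\begin{lemma}\label{lem:elim}
For either receiver, every rate achievable by random codes is achievable with a key uniform on $[n^3]$. If $\Prob\{G\ne0\}>0$, then $\Cr(P,\Lambda)>0$ for all $P,\Lambda>0$.
\end{lemma}

We also use three published results.
\begin{itemize}
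\item \emph{Ekeland} \cite{Eke}. If $\phi$ is continuous and bounded below on a complete metric space and $\epsilon>0$, then some point $p^\circ$ satisfies $\phi(p)\ge\phi(p^\circ)-\epsilon\,d(p,p^\circ)$ for all $p$.
\item \emph{Koml\'os} \cite{Kom}. A sequence of finite-dimensional random vectors that is bounded in $L^1$ has a subsequence whose Ces\`aro means converge a.s.\ to an integrable limit.
\item \emph{Feige} \cite{Fei}. If $X$ is a finite sum of independent nonnegative variables, each of mean at most $1$, and $\delta>0$, then $\Prob\{X<\E X+\delta\}\ge\min\{\delta/(1+\delta),1/13\}$.
\end{itemize}

\section{Capacity Proof with Shared Randomness}\label{sec:random}

In this section the receiver is fully informed.

\subsection{Converse Proof}

Consider random or deterministic codes that achieve a rate $R>0$. Define
\begin{equation}\label{eq:Qn}
Q^{(n)}=\frac1n\sum_{i=1}^n\E\big[x_i(M)x_i(M)^\top\,\big|\,\omega\big]\circ T^{-i}\ \in\ \cQ(P).
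\end{equation}
Fix $\Psi\in\cP(\Lambda)$ with $\E\tr\Psi<\Lambda$. Let the jammer send $s_i=\Psi_i^{1/2}\xi_i$, where the $\xi_i$ are private i.i.d.\ standard Gaussian vectors. By the ergodic theorem this signal has to be stopped only with vanishing probability. Hence the error probability against the unstopped signal also vanishes.

Given $\omega$, the vectors $H_is_i+V_i$ are independent and Gaussian. Fano's inequality, the Gaussian maximum-entropy bound, stationarity and concavity in $Q$ give
\begin{equation}\label{eq:fano}
R\le\liminf_{n\to\infty}\E\Phi(Q^{(n)},\Psi).
\end{equation}

By Koml\'os's theorem, the Ces\`aro means $\bar Q^{(j)}$ of some subsequence converge a.s.\ to a limit $Q$. Fatou's lemma gives $Q\in\cQ(P)$. With $Q'=\bar Q^{(j)}$, the right side of \eqref{eq:cont} tends to zero a.s. It is uniformly integrable, since it is at most
\[
\frac r2\log(1+\sigma^{-2}\|G\|^2)+\frac r2\log\big(1+\|Q-\bar Q^{(j)}\|\big),
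\]
where the first term is integrable and the second is bounded in $L^2$. Therefore $\E\Phi(\bar Q^{(j)},\Psi)\to\E\Phi(Q,\Psi)$ uniformly in $\Psi$.

Concavity and \eqref{eq:fano} now give $R\le\E\Phi(Q,\Psi)$ whenever $\E\tr\Psi<\Lambda$. Scaling $\Psi$ and using dominated convergence extends this to all of $\cP(\Lambda)$. Thus
\begin{equation}\label{eq:cesaro}
R\le\sR(Q)=\lim_{j\to\infty}\sR(\bar Q^{(j)}).
\end{equation}
In particular $C\le\Cr\le C^*$.

\subsection{Achievability Proof}

We first construct one decoding score that works against every jammer. It will be used again in Sec.~\ref{sec:finite}.

\begin{lemma}\label{lem:score}
Let $Q\in\cQ(P)$, $K=Q^{1/2}$ and $R<\sR(Q)$. Let $U,U_1,U_2,\dots$ be i.i.d.\ standard Gaussian vectors in $\mathbb R^t$, independent of the states and the noise. There are $\delta>0$ and a score $\ell(u,y)$, depending also on $\omega$, such that
\begin{equation}\label{eq:unit}
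\E_U\,e^{\ell(U,y)}=1\quad\text{for all $\omega$ and $y$},
\end{equation}
and, uniformly over jammers,
\begin{equation}\label{eq:true}
\Prob\Big\{\sum_{i=1}^n\ell_i(U_i,\,G_iK_iU_i+H_is_i+V_i)\le n(R+\delta)\Big\}\to0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose $\epsilon>0$ with $R+5\epsilon<\sR(Q)$, and let $\delta=\epsilon$.

\emph{Step 1: a nearly stationary jamming covariance.} Measure distance in $\cP(\Lambda)$ by the expected trace norm of the difference. This space is complete and has diameter at most $2\Lambda$. By dominated convergence, $\Psi\mapsto\E\Phi(Q,\Psi)$ is continuous. Ekeland's principle with parameter $\epsilon/(2\Lambda)$ gives $\Psi^\circ\in\cP(\Lambda)$ such that
\begin{equation}\label{eq:quot}
\E\,\frac{\Phi(Q,\Psi^\circ+\tau(\Psi-\Psi^\circ))-\Phi(Q,\Psi^\circ)}{\tau}\ge-\epsilon
\end{equation}
for all $\Psi\in\cP(\Lambda)$ and $0<\tau\le1$. Put
\[
\Sigma=\sigma^2\Id+H\Psi^\circ H^\top,\qquad \tilde\Sigma=\Sigma+GQG^\top,\qquad Z=\tfrac12H^\top(\Sigma^{-1}-\tilde\Sigma^{-1})H .
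\]
Then $Z\succeq0$ and $0\le\tr Z\Psi^\circ\le r/2$. By convexity, the integrable quotients in \eqref{eq:quot} decrease to $-\tr Z(\Psi-\Psi^\circ)$ as $\tau\downarrow0$. Monotone convergence gives
\begin{equation}\label{eq:kkt}
\E\tr Z\Psi\le\E\tr Z\Psi^\circ+\epsilon\qquad\text{for all }\Psi\in\cP(\Lambda).
\end{equation}

\emph{Step 2: the score.} Let $p_\Sigma$ be the $\mathcal N(0,\Sigma)$ density, and let
\[
\imath(u,y)=\log\frac{p_\Sigma(y-GKu)}{p_{\tilde\Sigma}(y)} .
\]
For fixed $\omega$ and $s$, and a noise vector $V$,
\begin{equation}\label{eq:mean}
\E_{U,V}\,\imath(U,GKU+Hs+V)=\mu-s^\top Zs,\qquad \mu=\Phi(Q,\Psi^\circ)+\tr Z\Psi^\circ\ge0 .
\end{equation}
Indeed, expanding the two quadratic forms gives the dependence on $s$. The constant follows because the average over $s\sim\mathcal N(0,\Psi^\circ)$ is the mutual information $\Phi(Q,\Psi^\circ)$.

Let $\chi$ be the indicator of $\{\|GK\|+\|H\|\le\beta\}$, with $\beta$ so large that $\E\chi\mu\ge\E\mu-\epsilon$. Both $\chi\mu$ and $\chi Z$ are bounded. Define
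\[
\ell=\log\big(e^{\chi\imath-\epsilon}+1-e^{-\epsilon}\big).
\]
Since $\E_Ue^{\imath(U,y)}=1$, we have \eqref{eq:unit}. Also $\ell\ge\chi\imath-\epsilon$ and $\ell\ge\log(1-e^{-\epsilon})$. The second bound limits the damage done by a burst of jamming.

\emph{Step 3: the score of the true word.} Fix $\nu>0$, and call $i$ \emph{quiet} if $|s_i|\le\nu$. All but at most $n\Lambda/\nu^2$ indices are quiet. Let $z_i=s_i$ at quiet indices and $z_i=0$ elsewhere.

Given $\omega$, the terms $\chi_i\imath_i$ at quiet indices are independent. They are quadratic polynomials in $(U_i,V_i)$ with bounded coefficients, so their variances are bounded. Chebyshev's inequality and \eqref{eq:mean} give
\begin{equation}\label{eq:scorelb}
\frac1n\sum_i\ell_i\ge\frac1n\sum_i\chi_i\mu_i-\frac1n\sum_i\chi_iz_i^\top Z_iz_i-\epsilon-\frac{c\Lambda}{\nu^2}-o_P(1),
\end{equation}
where $c=\sup\chi\mu-\log(1-e^{-\epsilon})$. Choose $\nu$ so that $c\Lambda/\nu^2\le\epsilon$.

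Let $\bar Z=\E[\chi Z|\cB_0]$. Apply Lemma~\ref{lem:decor} to $f=\chi Z$ and the bounded matrices $z_iz_i^\top$. It shows that replacing $\chi_iZ_i$ by $\bar Z_i$ in \eqref{eq:scorelb} costs $o_P(1)$.

Now take $\Psi=\Lambda\mathbf 1_E\,vv^\top/\Prob(E)$ in \eqref{eq:kkt}, where $E\in\cB_0$ has positive probability and $v$ ranges over a countable dense set of unit vectors. This shows that $\Lambda\bar Z\preceq(\E\tr Z\Psi^\circ+\epsilon)\Id$ a.s. Hence $\frac1n\sum_iz_i^\top\bar Z_iz_i\le\E\tr Z\Psi^\circ+\epsilon$. By the ergodic theorem,
\[
\frac1n\sum_i\ell_i\ge\E\mu-\E\tr Z\Psi^\circ-4\epsilon-o_P(1)\ge\sR(Q)-4\epsilon-o_P(1),
\]
which proves \eqref{eq:true}.
\end{IEEEproof}

Since $\sR(cQ)\ge c\,\sR(Q)$ for $0<c<1$, it suffices to achieve $0<R<\sR(Q)$ when $\E\tr Q<P$.

\emph{Codebook generation:} The key consists of i.i.d.\ standard Gaussian vectors $U_i(m)$, for $i\in[n]$ and $m\in[N]$, where $N=\lceil e^{nR}\rceil$.

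\emph{Encoding:} Send $K_iU_i(m)$, stopped if necessary.

\emph{Decoding:} Output the unique $m$ with $\sum_i\ell_i(U_i(m),Y_i)>n(R+\delta)$.

\emph{Analysis of the probability of error:} Stopping has vanishing probability by the ergodic theorem. The true message passes the test with probability tending to one, by \eqref{eq:true}. Any other message passes with probability at most $e^{-n(R+\delta)}$, by \eqref{eq:unit} and Markov's inequality. A union bound gives $\Cr\ge C^*$.

\section{Threshold Proof with Full or Partial Knowledge at Decoder}\label{sec:threshold}

\subsection{Converse Proof}\label{sec:imitate}

Let $\kappa<\infty$, and consider deterministic codes that achieve a positive rate. The infimum defining $\lambda(x)$ is attained, because the square-integrable solutions of $Hs=Gx$ form a nonempty closed affine subset of a Hilbert space. So there are $\cB_i$-measurable $s_i(m)$ with $H_is_i(m)=G_ix_i(m)$ a.s.\ and
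\[
\lambda_n:=\frac1{nN}\sum_{i,m}\E|s_i(m)|^2=\frac1{nN}\sum_{i,m}\lambda\big(x_i(m)\circ T^{-i}\big)\le\kappa P .
\]
Call $m$ \emph{affordable} at $\omega$ if $\sum_i|s_i(m)|^2\le n\Lambda$. Let $p(\omega)$ be the fraction of affordable messages. Markov's inequality gives $\E p\ge1-\lambda_n/\Lambda$.

The jammer draws a uniform message $M'$ and sends $\bs(M')$, stopped if necessary. Fix $\omega$ and two distinct affordable messages $m,m'$. The output has the same law for $(M,M')=(m,m')$ as for $(m',m)$, so the two conditional error probabilities sum to at least one. Summing over pairs,
\begin{equation}\label{eq:sym}
\Prob\{\hat M\ne M\}\ge\frac12\Big((\E p)^2-\frac1N\Big).
\end{equation}
Thus $\E p\to0$, and
\begin{equation}\label{eq:lambdan}
\liminf_{n\to\infty}\lambda_n\ge\Lambda .
\end{equation}
This is impossible if $\kappa P<\Lambda$, so $C=0$ in that case.

\subsection{Achievability Proof}

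The main step is to send a short key without using the jammer's gains.

\begin{lemma}\label{lem:key}
Let $x$ be $\cA_0$-measurable, with $\E|x|^2<P_1$ and $\lambda(x)>\Lambda_1>0$. For $n\le N\le n^4$ there are $(N,n)$ codes for the powers $(P_1,\Lambda_1)$ whose error probability tends to zero uniformly in $N$. Their decoders use only the vectors $Y_i$ and $G_ix_i$, where $x_i=x\circ T^i$.
\end{lemma}

\begin{IEEEproof}
Fix an integer $L$. Put $w=\lfloor\sqrt n\rfloor$, $q=\lfloor n/(Lw)\rfloor$ and $n'=qLw$, so that $n'/n\to1$. Divide $[n']$ into $q$ groups, each consisting of $L$ blocks of $w$ consecutive times.

\emph{Codebook generation:} For each message $m$ choose one block in every group, and let $\cI_m$ be the union of the chosen blocks. Thus $|\cI_m|=n'/L$. We require that
\begin{equation}\label{eq:sets}
|\cI_m\cap\cI_{m'}|\le\frac2L|\cI_m|\quad(m\ne m'),\qquad |\{m:i\in\cI_m\}|\le\frac{2N}L\quad(i\in[n']).
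\end{equation}
By Hoeffding's inequality, independent uniform choices violate \eqref{eq:sets} with probability at most $N^2e^{-2q/L^2}+qLe^{-2N/L^2}$. This tends to zero, so suitable sets exist for large $n$.

\emph{Encoding:} Send $\sqrt L\,x_i$ for $i\in\cI_m$ and zero elsewhere, stopped if necessary.

\emph{Decoding:} Let $\rho(v)=\min(1,|v|)$, and let $\av_m$ denote the average over $i\in\cI_m$. Output a message minimizing
\[
d(m)=\av_m\rho\big(Y_i/\sqrt L-G_ix_i\big).
\]

\emph{Analysis of the probability of error:} For any real sequence $(g_i)$,
\begin{equation}\label{eq:blocks}
\max_m|\av_m g_i|\le\frac1q\sum_{\mathcal J}\Big|\frac1w\sum_{i\in\mathcal J}g_i\Big|,
\end{equation}
where $\mathcal J$ runs over all $qL$ blocks. Since $L$ is fixed, the $L^1$ ergodic theorem shows that $\av_m g_i=\E g_1+o_P(1)$, simultaneously for all $m$, for any integrable stationary ergodic sequence. Taking $g_i=|x_i|^2$ shows that the encoder is stopped with vanishing probability. We analyze the unstopped encoder.

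For the true message, $d(M)=\av_M\rho((H_is_i+V_i)/\sqrt L)$, and
\[
\rho\big((H_is_i+V_i)/\sqrt L\big)\le\mathbf 1\{\|H_i\|>L^{1/4}\}+L^{-1/4}|s_i|+L^{-1/2}|V_i| .
\]
The right side is independent of $M$, and $\Prob\{i\in\cI_M\}\le2/L$. Hence, uniformly over jammers,
\begin{equation}\label{eq:dtrue}
\E\,d(M)\le\epsilon_L+o(1),\qquad \epsilon_L=2\Big(\Prob\{\|H\|>L^{1/4}\}+L^{-1/4}\sqrt{\Lambda_1}+\sigma\sqrt{r/L}\Big).
\end{equation}

For the other messages, take $F$ from Lemma~\ref{lem:dual}. Put
\[
\bar f=\E[H^\top F|\cB_0],\qquad D=H^\top F-\bar f,\qquad \gamma=\E\langle F,Gx\rangle-\sqrt{\Lambda_1}\|\bar f\|_2>0 .
\]
These do not depend on $L$. Let $e_i=G_ix_i-H_is_i/\sqrt L$. The power constraint gives $\av_m|s_i|^2/L\le n\Lambda_1/n'$ for every $m$. By \eqref{eq:blocks}, Lemma~\ref{lem:decor} and concavity of the square root,
\[
\E\max_m|\av_m\langle D_i,s_i\rangle|\le L\eta_w\sqrt{n\Lambda_1/n'}\to0 .
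\]
Applying Cauchy--Schwarz to the term with $\bar f$, we obtain, simultaneously for all $m$,
\begin{equation}\label{eq:lower}
\av_m\langle F_i,e_i\rangle=\av_m\langle F_i,G_ix_i\rangle-\frac{\av_m\langle\bar f_i,s_i\rangle+\av_m\langle D_i,s_i\rangle}{\sqrt L}\ge\gamma-o_P(1).
\end{equation}
On the other hand, the bounds on $F$ give
\[
|\langle F_i,e_i\rangle|\le\min\big(|e_i|,\,1+|s_i|/\sqrt L\big)\le\rho(e_i)\big(1+|s_i|/\sqrt L\big).
\]
Since $\rho^2\le\rho$, Cauchy--Schwarz bounds the left side of \eqref{eq:lower} by $(\av_m\rho(e_i))^{1/2}\big(1+\sqrt{n\Lambda_1/n'}\big)$. Therefore
\[
\min_m\av_m\rho(e_i)\ge2d_0-o_P(1),\qquad d_0=\frac{\gamma^2}{2(1+\sqrt{\Lambda_1})^2}.
\]
For $i\notin\cI_M$ we have $Y_i/\sqrt L-G_ix_i=V_i/\sqrt L-e_i$. The overlap bound in \eqref{eq:sets} then gives
\[
\min_{m\ne M}d(m)\ge2d_0-2/L-\sigma\sqrt{r/L}-o_P(1).
\]
For large $L$ this exceeds $d_0$ with probability tending to one. By \eqref{eq:dtrue} and Markov's inequality, the error probability is then at most $\epsilon_L/d_0+o(1)$. Since $\epsilon_L\to0$, letting $L$ grow slowly enough with $n$ proves the lemma.
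\end{IEEEproof}

We now prove \eqref{eq:penalty}. Since $\kappa>0$, we have $\Prob\{G\ne0\}>0$, so $\Cr(P',\Lambda')>0$ by Lemma~\ref{lem:elim}. Let $0<R<\Cr(P',\Lambda')$. Take any $\theta>0$ small enough that
\[
(1+2\theta)\Lambda\le\Lambda',\qquad (1+2\theta)\Lambda<\kappa(P-P').
\]
Put $\Lambda_1=(1+2\theta)\Lambda/\theta$ and $P_1=(P-P')/\theta+P/2$. As $\lambda(cx)=c^2\lambda(x)$ for $c>0$, there is an $x$ with $\E|x|^2\le(P-P')/\theta<P_1$ and $\lambda(x)>\Lambda_1$.

Split a block of length $\bar n$ into a prefix of length $n_1$ followed by a main part of length $n=\lfloor\bar n/(1+\theta)\rfloor$. Then $\theta n\le n_1=\theta n+O(1)$. By Lemma~\ref{lem:elim}, rate $R$ is achieved for the powers $(P',\Lambda')$ by a random code of length $n$ with $n^3$ equally likely keys. Let the message be a pair $(j,m)$. Send $j\in[n^3]$ in the prefix by Lemma~\ref{lem:key}, and send $m$ in the main part with the code whose key is $j$.

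For large $n$, the energy used is at most $nP'+n_1P_1=nP+n_1P/2+O(1)\le\bar nP$. The jammer's entire energy $\bar n\Lambda$ is at most $n_1\Lambda_1$ and at most $n\Lambda'$, so each part faces a jammer for which it was designed. Since $j$ is uniform and the jamming signal does not depend on it, both parts are decoded with vanishing error probability. Hence $C\ge R/(1+\theta)$. Letting $\theta\downarrow0$ completes part (a).

If $\kappa=\infty$ and the receiver is fully informed, then \eqref{eq:penalty}, Sec.~\ref{sec:random} and \eqref{eq:scale} give $C\ge C^*(cP,\Lambda/c)\ge c^2C^*$ for every $0<c<1$. This completes part (b).

\section{Capacity Proof with Finite Imitation Cost}\label{sec:finite}

Assume the hypotheses of part (c). If $s$ is $\cB_0$-measurable and $Hs=Gx$, then $H^+Gx=H^+Hs$ is $\cB_0$-measurable by \eqref{eq:ker}. It is also the solution of least norm. Since $\kappa<\infty$, a solution exists for every $x$, and so $\lambda(x)=\E|H^+Gx|^2$. Define
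\[
\bar\lambda(Q)=\E\|H^+GQ^{1/2}\|_F^2=\E\tr\big(H^+GQG^\top(H^+)^\top\big).
\]
This is linear in $Q$. Applying the definition of $\kappa$ to the columns of $Q^{1/2}$ shows that $\bar\lambda(Q)\le\kappa\,\E\tr Q$.

Call $Q$ \emph{strictly feasible} if $\E\tr Q<P$ and $\bar\lambda(Q)>\Lambda$. Since $\kappa P>\Lambda$, some $Q^\circ=xx^\top$ is strictly feasible. Concavity and nonnegativity give
\begin{equation}\label{eq:mixQ}
\sR\big((1-\theta)Q+\theta Q^\circ\big)\ge(1-\theta)\sR(Q)\qquad(0<\theta<1).
\end{equation}
So the supremum in \eqref{eq:constrained} may be restricted to strictly feasible $Q$.

\subsection{Converse Proof}

Consider deterministic codes that achieve $R>0$. The matrices \eqref{eq:Qn} satisfy $\bar\lambda(Q^{(n)})=\lambda_n$. By \eqref{eq:lambdan} and linearity, $\liminf_j\bar\lambda(\bar Q^{(j)})\ge\Lambda$. For fixed $\theta$, the matrix $(1-\theta)\bar Q^{(j)}+\theta Q^\circ$ is therefore strictly feasible for large $j$. By \eqref{eq:cesaro} and \eqref{eq:mixQ}, the right side of \eqref{eq:constrained} is at least $(1-\theta)R$. Now let $\theta\downarrow0$.

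\subsection{Achievability Proof}

A prefix would now consume a fixed share of the power, so the codewords themselves must resist imitation. Let $Q$ be strictly feasible, $K=Q^{1/2}$ and $0<R<\sR(Q)$. Take $\ell$ and $\delta$ from Lemma~\ref{lem:score}. Put
\[
\Gamma=H^+GK\ \mathbf 1\{\|H^+GK\|+\|H^+\|\le\beta\},
\]
with $\beta$ so large that $\alpha:=\E\|\Gamma\|_F^2>\Lambda$. Choose $\gamma>0$ with
\begin{equation}\label{eq:gap}
\alpha-2\gamma>\sqrt{\Lambda(\alpha+\gamma)} .
\end{equation}

\emph{Codebook generation:} Draw $N=\lceil e^{nR}\rceil$ independent words $\bU(m)$, each made of $n$ i.i.d.\ standard Gaussian vectors. One realization will be fixed at the end.

\emph{Encoding:} Send $K_iU_i(m)$, stopped if necessary.

\emph{Decoding:} Say that an output $\by$ \emph{accepts} a word $\bu$ if
\begin{gather}
\sum_i\ell_i(u_i,y_i)>n(R+\delta),\label{eq:T1}\\
\sum_i|K_iu_i|^2\le nP,\qquad\sum_i|\Gamma_iu_i|^2\le n(\alpha+\gamma),\label{eq:T2}\\
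\sum_i\langle\Gamma_iu_i,H_i^+y_i\rangle\ge n(\alpha-\gamma).\label{eq:T3}
\end{gather}
Output the unique message whose word is accepted.

\emph{Analysis of the probability of error:} For now fix $\omega$ and a sequence $\bs$ that satisfies \eqref{eq:power}. Let $\by(\bu)$ be the random sequence $(G_iK_iu_i+H_is_i+V_i)_{i\in[n]}$. For a fresh Gaussian word $\bU$, define
\[
e_0(\omega,\bs)=\Prob_{\bU,\bV}\{\by(\bU)\text{ does not accept }\bU\},\qquad
\pi(\bu)=\Prob_{\bU,\bV}\{\by(\bU)\text{ accepts }\bu\}.
\]
Since $H^+H$ is symmetric and $H^+H\Gamma=\Gamma$, the left side of \eqref{eq:T3} for the output $\by(\bU)$ equals
\begin{equation}\label{eq:split}
\sum_i\langle\Gamma_iu_i,s_i\rangle+\sum_i\langle\Gamma_iu_i,\,\Gamma_iU_i+H_i^+V_i\rangle .
\end{equation}
For $\bu=\bU$, this is $\sum_i|\Gamma_iU_i|^2$ plus a centered term of variance $O(n)$, uniformly in $\omega$ and $\bs$. The ergodic theorem and \eqref{eq:true} therefore give
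\begin{equation}\label{eq:e0}
\E\,e_0(\omega,\bs(\omega))\to0\quad\text{uniformly over jammers}.
\end{equation}

We need two bounds on $\pi$. For some $c>0$ that does not depend on $n$, $\omega$ or $\bs$,
\begin{equation}\label{eq:pi}
\E\,\pi(\bU(1))\le e^{-n(R+\delta)},\qquad \pi(\bu)\le e^{-cn}\quad\text{for every }\bu .
\end{equation}
The first follows from \eqref{eq:unit}, \eqref{eq:T1} and Markov's inequality. For the second we may assume \eqref{eq:T2}, as otherwise $\pi(\bu)=0$. The first sum in \eqref{eq:split} is then at most $n\sqrt{\Lambda(\alpha+\gamma)}$. By \eqref{eq:gap}, acceptance forces the second sum to exceed $n\gamma$. That sum is a centered Gaussian of variance at most $n(\alpha+\gamma)\beta^2(1+\sigma^2)$, which proves the bound.

The variables $e^{cn}\pi(\bU(m))$ are independent and lie in $[0,1]$. Using $e^z\le1+2z$ on $[0,1]$ and \eqref{eq:pi}, we get for large $n$
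\begin{equation}\label{eq:c1}
\Prob\Big\{\sum_m\pi(\bU(m))>\frac1n\Big\}\le\exp\Big(-\frac{e^{cn}}n+2Ne^{cn-n(R+\delta)}\Big)\le\exp\Big(-\frac{e^{cn}}{2n}\Big).
\end{equation}
Define the following functions of the codebook:
\begin{align*}
\xi_m^0&=\Prob_{\bV}\{\by(\bU(m))\text{ does not accept }\bU(m)\},\\
\xi_m^-&=\Prob_{\bV}\{\by(\bU(m))\text{ accepts }\bU(m')\text{ for some }m'<m\}.
\end{align*}
Define $\xi_m^+$ in the same way with $m'>m$. A word that satisfies \eqref{eq:T2} is not stopped. So the error probability of message $m$, given $\omega$ and $\bs$, is at most $\xi_m^0+\xi_m^-+\xi_m^+$.

The $\xi_m^0$ are i.i.d.\ in $[0,1]$ with mean $e_0(\omega,\bs)$. The variable $\xi_m^-\in[0,1]$ depends only on the first $m$ words, and
\[
\E\big[\xi_m^-\,\big|\,\bU(1),\dots,\bU(m-1)\big]\le\sum_{m'<m}\pi(\bU(m')).
\]
The same holds for $\xi_m^+$ with the order reversed. Apply the Azuma--Hoeffding inequality to each of the three sequences, with deviation $N/n$, and use \eqref{eq:c1}. We obtain
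\begin{equation}\label{eq:good}
\frac1N\sum_m(\xi_m^0+\xi_m^-+\xi_m^+)\le e_0(\omega,\bs)+\frac5n
\end{equation}
except with probability at most $\exp(-e^{cn}/(2n))+3\exp(-N/(2n^2))$ over the codebook.

This probability still tends to zero after multiplication by $|\cS_n|=e^{O(n^2)}$, and it does not depend on $\omega$. By Fubini's theorem, some fixed codebook satisfies \eqref{eq:good} for all $\bs\in\cS_n$, outside a set of $\omega$ of vanishing probability. By \eqref{eq:e0} and Lemma~\ref{lem:grid}, its error probability tends to zero. This completes the proof of Theorem~\ref{thm}.

\section{Capacity Proofs for Particular Fading Laws}\label{sec:special}

\subsection{Proof of Corollary~\ref{cor:scalar}}

Condition \eqref{eq:mix} holds by Lemma~\ref{lem:mix}, and \eqref{eq:ker} holds because $H\ne0$.

\emph{The value of $\kappa$.} The only solution of $Hs=Gx$ is $s=Gx/H$. If $b<0$, take $x=1$. Then $s$ is nonconstant and independent of $\cB_0$, so $\lambda(x)=\infty$. If $0\le b<a$, let $x$ be a nonconstant indicator function of $W_{b+1}$. Then $\{s\ne0\}=\{x=1\}$ is a nontrivial event independent of $\cB_0$, so again $\lambda(x)=\infty$.

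In the remaining cases $s$ is $\cB_0$-measurable, and $\lambda(x)=\E[x^2G^2/H^2]$. If $a<0$, then $x$ is independent of $(G,H)$. If $a\ge0$, then $x$ can be a multiple of the indicator of $\{G^2/H^2>c\}$ for any $c$. This proves \eqref{eq:kappa}.

\emph{Reduction to the current state.} For $Q\in\cQ(P)$, the function $\varphi=\E[Q|G,H]$ is of the type allowed in \eqref{eq:scalar}, and $\E[\varphi G^2/H^2]=\E[QG^2/H^2]$. For $\Psi\in\cP(\Lambda)$, the function $\E[\Psi|G,H]$ is an allowed $\psi$. Jensen's inequality in each argument gives
\[
\sR(Q)\le\inf_\psi\E\Phi(Q,\psi)\le\inf_\psi\E\Phi(\varphi,\psi)=\sR(\varphi).
\]
Theorem~\ref{thm} now yields \eqref{eq:scalar}.

\emph{The boundary $\kappa P=\Lambda$.} By \eqref{eq:sym}, it suffices to bound from below the probability that a given message is affordable. Write $X_i=G_i^2/H_i^2$. If $a\ge0$, or if $X_i$ is constant, then $X_i\le\kappa$ and every message is affordable a.s.

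Otherwise $a=-\infty$, the inputs $x_i=x_i(m)$ are constants, and $\E X_i=\kappa$. Choose $\delta>0$ with $p_0=\Prob\{X_1\le(1-\delta)\kappa\}>0$. Let $j$ maximize $x_j^2$; we may assume $x_j\ne0$. Apply Feige's inequality to the variables $x_i^2X_i/(\kappa x_j^2)$, $i\ne j$. With probability at least $\min\{\delta/(1+\delta),1/13\}$,
\[
\sum_{i\ne j}x_i^2X_i<\kappa\sum_{i\ne j}x_i^2+\delta\kappa x_j^2 .
\]
Independently, $X_j\le(1-\delta)\kappa$ with probability $p_0$. When both events occur, $\sum_ix_i^2X_i\le\kappa nP=n\Lambda$. Hence $\E p$ is bounded away from zero, and $C=0$.

\emph{States outside the block.} A code that does not use these states is still a code in our model. Against it, they serve the jammer only as private randomness. So the converses remain valid.

For achievability, take $Q=\varphi$. In Lemma~\ref{lem:score}, apply Ekeland's principle only to the allowed functions $\psi$. Then $Z$ is a function of $(G,H)$, so \eqref{eq:kkt} extends to all of $\cP(\Lambda)$ by conditioning on $(G,H)$. Thus $K$, $\ell$ and $\Gamma$ depend only on the current state. The inputs $x$ used above to evaluate $\kappa$ depend at most on $W_0$, or on $W_{b+1}$ with $b\ge0$ finite. So for large $n$ the prefix also uses only states inside the block.

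\subsection{Proof of Corollary~\ref{cor:examples}}

(i) Since $H^2$ is exponential and independent of $G$, we have $\lambda(1)\ge\E G^2\,\E H^{-2}=\infty$. Parts (a) and (b) of Theorem~\ref{thm} apply.

In (ii) and (iii), conditions \eqref{eq:moment}, \eqref{eq:mix} and \eqref{eq:ker} hold, and $x$ and $Q$ are constants. We show below that $\lambda(x)=\kappa|x|^2$ for $x\ne0$. When $\Lambda<\kappa P<\infty$, every $Q$ of trace $P$ is then feasible in \eqref{eq:constrained}, and monotonicity in $Q$ gives $C=C^*$. So it only remains to compute $\lambda$.

(ii) By the Szeg\H{o}--Kolmogorov theorem \cite[Ch.~XII]{Doob}, the error in predicting $G_0$ from its past is positive exactly when $\int\log S>-\infty$. In that case $G_0$ is not $\cB_0$-measurable, and $\kappa=\infty$. Otherwise each gain is a function of the earlier ones. By iteration $G_0$ is $\cB_0$-measurable, so $\lambda(x)=x^2\,\E G^2$.

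(iii) If $k<r$, then $Gx$ lies a.s.\ outside the range of $H$ for $x\ne0$, so $\kappa=\infty$. If $k\ge r$, the solution of least norm gives $\lambda(x)=|x|^2\,\E\tr(HH^\top)^{-1}$. Each diagonal entry of $(HH^\top)^{-1}$ is the reciprocal of the squared distance from a row of $H$ to the span of the other rows. That squared distance is chi-squared with $k-r+1$ degrees of freedom. Its reciprocal has mean $1/(k-r-1)$ if $k\ge r+2$, and infinite mean otherwise.

\section{Conclusion}

Under \eqref{eq:moment} and \eqref{eq:mix}, the imitation cost $\kappa$ locates the threshold for deterministic coding with fading on both paths. When the receiver knows the entire state, we have an exact capacity formula if $\kappa=\infty$, and also if $\Lambda<\kappa P<\infty$ and the jammer knows the null space of its gain. In several standard models $\kappa$ is infinite, so that no amount of jamming power forces the capacity to zero.

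Three questions are not settled here. The first is the boundary $\kappa P=\Lambda$ beyond the cases in Corollary~\ref{cor:scalar}. The second is the exact capacity for finite $\kappa$ when \eqref{eq:ker} fails. The third is a capacity formula for the partially informed receiver. In the last two settings, Theorem~\ref{thm}(a) still gives the threshold and the bound \eqref{eq:penalty}.

\appendix[Proofs of the Auxiliary Results]

\emph{Proof of Lemma~\ref{lem:mix}.}
Since $\E|\cov(f,g_j|\cB_\infty)|\le\|f\|_2\|g\|_2$, it suffices to check \eqref{eq:mix} on a set of functions whose span is dense in $L^2$. In case (i) all conditional covariances vanish. In case (ii) the states are conditionally independent given $\cB_\infty$, so for functions of finitely many states the covariance vanishes for large $j$. In case (iii), \eqref{eq:mix} is the definition of weak mixing.

In case (iv), the residual $W_i'=W_i-\E[W_i|\cB_\infty]$ is a stationary Gaussian process independent of $\cB_\infty$. Its spectral measure is dominated by that of $\omega$, so its covariances tend to zero and it is mixing. Take $f=f'f''$ and $g=g'g''$, where $f',g'$ are bounded functions of $(W'_i)$ and $f'',g''$ are bounded and $\cB_\infty$-measurable. Such products have dense span, and $\cov(f,g_j|\cB_\infty)=f''g''_j\cov(f',g'_j)\to0$ uniformly. \hfill$\blacksquare$

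\medskip
\emph{Proof of Lemma~\ref{lem:phi}.}
Write $\Sigma=\sigma^2\Id+H\Psi H^\top$ and $K=Q^{1/2}$. The claims about $Q$ follow from concavity and monotonicity of $\log\det$. We have
\[
\Phi(Q,\Psi)=\frac12\int_0^1\tr\big[K^\top G^\top(\Sigma+\tau GQG^\top)^{-1}GK\big]\,d\tau .
\]
Matrix inversion is convex and order-reversing, so $\Phi$ is convex and nonincreasing in $\Sigma$, and hence in $\Psi$. Since $\Sigma\succeq\sigma^2\Id$,
\[
\Sigma+GQG^\top\preceq\big(1+\sigma^{-2}\|G\|^2\|Q-Q'\|\big)(\Sigma+GQ'G^\top).
\]
This and the same inequality with $Q,Q'$ exchanged prove \eqref{eq:cont}. Taking $Q'=0$ and using \eqref{eq:moment} gives integrability. Finally, $\sigma^2\Id+H\Psi H^\top/c\preceq\Sigma/c$. Hence $\Phi(cQ,\Psi/c)\ge\Phi(c^2Q,\Psi)\ge c^2\Phi(Q,\Psi)$, which gives \eqref{eq:scale}. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:decor}.}
Working coordinatewise, assume that $f$ is scalar and $|f|\le1$. Put $\zeta=(w^{-1}\sum_{i\in\mathcal J}z_i^2)^{1/2}$. For an integer $h\ge1$, write $D=D'+D''+D'''$, where
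\[
D'=f-\E[f|\cB_\infty],\quad D''=\E[f|\cB_\infty]-\E[f|\cB_h],\quad D'''=\E[f|\cB_h]-\E[f|\cB_0].
\]

For $D'$, let $\Xi$ be the $w\times w$ matrix with entries $\cov(f_i,f_j|\cB_\infty)$. The $z_i$ are $\cB_\infty$-measurable, so
\[
\E\Big[\Big(\frac1w\sum_iD'_iz_i\Big)^2\,\Big|\,\cB_\infty\Big]=\frac1{w^2}\sum_{i,j}z_i\Xi_{ij}z_j\le\zeta^2\,\frac{\|\Xi\|_F}w .
\]
By Cauchy--Schwarz, the contribution of $D'$ is at most $\|\zeta\|_2(\E\|\Xi\|_F^2/w^2)^{1/4}$. As $|\Xi_{ij}|\le1$, stationarity and \eqref{eq:mix} give
\[
\frac{\E\|\Xi\|_F^2}{w^2}\le\frac2w\sum_{j=0}^{w-1}\E|\cov(f,f_j|\cB_\infty)|\to0 .
\]

The contribution of $D''$ is at most $\|D''\|_2\|\zeta\|_2$. By martingale convergence, $\|D''\|_2\to0$ as $h\to\infty$.

The variable $D'''_iz_i$ is $\cB_{i+h}$-measurable and has conditional mean zero given $\cB_i$. So terms whose indices differ by at least $h$ are orthogonal. Since $|D'''|\le2$, the contribution of $D'''$ is at most $\sqrt{8h/w}\,\|\zeta\|_2$. Taking $h=\lceil\sqrt w\rceil$ proves the lemma. \hfill$\blacksquare$

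\medskip
\emph{Proof of Lemma~\ref{lem:dual}.}
Let $\vartheta=(1+\|H\|+|Gx|)^{-1}$. The map $s\mapsto\vartheta Hs$ is bounded and linear from $L^2(\cB_0)$ to $L^2$. The image of the closed ball of radius $\sqrt{\Lambda_1}$ is therefore convex and weakly compact. It does not contain $\vartheta Gx$, because $\lambda(x)>\Lambda_1$. Strict separation gives $F'\in L^2$ with
\[
\E\langle F',\vartheta Gx\rangle>\sup_{\E|s|^2\le\Lambda_1}\E\langle F',\vartheta Hs\rangle=\sqrt{\Lambda_1}\,\big\|\E[\vartheta H^\top F'|\cB_0]\big\|_2 .
\]
Both sides are continuous and positively homogeneous in $F'\in L^2$. After truncating and rescaling we may assume $|F'|\le1$. Take $F=\vartheta F'$. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:grid}.}
Round each coordinate of each $s_i$ toward zero to a multiple of $e^{-n}$. This preserves measurability and \eqref{eq:power}. It leaves at most $(2\sqrt{n\Lambda}\,e^n+1)^{nk}$ possible sequences, which form $\cS_n$. By \eqref{eq:moment},
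\[
\Prob\Big\{\max_{i\in[n]}\|H_i\|>e^{n/2}\Big\}\le n\,\Prob\{\log(1+\|H\|)>n/2\}\to0 .
\]
Outside this event, rounding moves the mean of the Gaussian output by at most $\sqrt{nk}\,e^{-n/2}$. So it changes the law of the output, given the states and the input, by at most $\sqrt{nk}\,e^{-n/2}/(2\sigma)$ in total variation. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:elim}.}
The first claim is the argument of \cite{Ahl}, applied for each $\omega$. Let $e(\Theta,\omega,\bs)$ be the error probability given the key $\Theta$, the states and the jamming sequence. Let $\bar e(\omega,\bs)$ be its mean over $\Theta$. Draw $n^3$ independent keys $\Theta_j$. For fixed $\omega$, Hoeffding's inequality shows that
\[
\frac1{n^3}\sum_je(\Theta_j,\omega,\bs)\le\bar e(\omega,\bs)+n^{-1/4}\qquad\text{for all }\bs\in\cS_n,
\]
except with probability at most $|\cS_n|e^{-2n^{5/2}}\to0$. By Fubini's theorem, some fixed choice of keys has this property outside a set of $\omega$ of vanishing probability. Substitute $\bs=\bs(\omega)$, take expectations, and apply Lemma~\ref{lem:grid}.

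For the second claim, choose a constant vector $x$ with $|x|^2=P$ and $\Prob\{Gx\ne0\}>0$. Let the key consist of independent uniform signs $u_i(m)$, and send $u_i(m)x$. Give message $m$ the score $\sum_iu_i(m)\tanh\langle G_ix,Y_i\rangle$, which either receiver can compute.

Given the states and the noise, the terms of the true score are independent and lie in $[-1,1]$. With $z_i=\langle G_ix,H_is_i+V_i\rangle$, their means are
\[
\tfrac12\big[\tanh(z_i+|G_ix|^2)-\tanh(z_i-|G_ix|^2)\big]\ge0 .
\]
Choose $\beta$ so large that the event $\{\beta^{-1}\le|G_ix|\le\beta,\ \|H_i\|\le\beta,\ |V_i|\le\beta\}$ has probability greater than $\Lambda/\beta^2$. When this event occurs and $|s_i|\le\beta$, the mean is at least a positive constant. At most $n\Lambda/\beta^2$ indices have $|s_i|>\beta$. By the ergodic theorem there is thus a $c>0$ such that the means sum to at least $2cn$ with probability tending to one, uniformly over jammers.

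By Hoeffding's inequality, the true score then exceeds $cn$ with probability tending to one. Any other score does so with probability at most $e^{-nc^2/2}$. Hence $\Cr\ge c^2/2$. \hfill$\blacksquare$

\end{document}
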